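\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Successively Refinable Multi-bit Watermarks:\\ One Scheme That Is Optimal for Every Prefix of the Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest error probability of a distortionless multi-bit watermark under a worst-case false-alarm constraint is known exactly. When the known optimal schemes fail, however, they may fail completely, and they can be no better than chance at revealing that a watermark is present. We ask whether one scheme can be optimal at the same time for detection, for the first bit, for the first two bits, and so on. At false-alarm level $\alpha$, we show that this is possible for every token distribution, with no loss at any prefix length, if and only if $1/\alpha$ is an integer. The result follows from a necessary and sufficient condition for any collection of decoders that read distinct balanced features of the message at their own false-alarm levels. We also determine, for every $\alpha$ and every token distribution, the exact tradeoff between detecting the watermark and decoding it. The total price of doing both has a closed form and is at most $\alpha/4$.
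\end{abstract}

\section{Introduction}

A generative watermark correlates the output of a large language model with a secret key, so that a holder of the key can later recognize the text \cite{kirchenbauer}. It is distortionless if the distribution of the text is unchanged \cite{kuditipudi}. Zero-bit watermarks support only a test for presence, whereas multi-bit watermarks also carry a message \cite{yoo,arcmark}. Such a message is often hierarchical, naming for instance a provider, then a model, then an account. A text with too little randomness to carry the account may still have enough to carry the provider.

Both kinds of watermark have exact finite-length limits when the false-alarm probability must be at most $\alpha$ for every unwatermarked text. For a token distribution $P_X$, the best zero-bit scheme succeeds with probability $\sum_x\min(\alpha,P_X(x))$ \cite{bhuang,he2024}. With $T$ messages, He et al.\ \cite{he2025} bounded the success probability by $\sum_x\min(\alpha/T,P_X(x))$, and Huang, Tian, and Narayanan \cite{htn} gave two constructions that attain this bound. He et al.\ \cite{he2026} attain it with randomized decoders over a range of $T$, and note that the error event includes both missed watermarks and wrong messages. Li et al.\ \cite{li2026} compare the text lengths needed for detection, attribution, and extraction. To our knowledge, it has not been asked whether a single scheme can attain several of the exact limits together.

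The question arises from the decomposition in \cite{htn}. There, the mass of $P_X$ above the cap $\alpha/T$ cannot help to recover the full message, so it is treated as slack, and often all of it is assigned to a key on which the decoder is silent. For example, take $\alpha=2^{-10}$, a $20$-bit message, and $2^{20}$ equally likely texts. Both constructions then flag watermarked text with probability $2^{-10}$, which is also their false-alarm probability. We construct a scheme that recovers the full message just as often, but always flags the text and always returns the first ten bits correctly.

Borrowing the source-coding term of Equitz and Cover \cite{equitz}, we call simultaneous optimality \emph{successive refinability}. Our results are the following.
\begin{itemize}
\item If $1/\alpha$ is an integer, every $P_X$ admits one encoder and one decoder that detect the watermark and return the first $i$ bits correctly with the optimal probability $\sum_x\min(\alpha2^{-i},P_X(x))$, for all $i$ at once. For any other $\alpha$, some $P_X$ does not (Corollary~\ref{cor:bits}).
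\item For decoders with arbitrary false-alarm levels, refinability of every $P_X$ is equivalent to a nesting condition together with one explicit inequality per decoder (Theorem~\ref{thm:main}).
\item For detection and full decoding, we find the entire achievable error region for each $P_X$ and each $\alpha$ (Theorem~\ref{thm:region}).
\end{itemize}

Several ingredients have precedents. Steganographic systems such as Meteor \cite{meteor} and Discop \cite{discop} let a token carry a variable number of leading message bits, and Meteor masks the message with a random pad, as we do. They have no false-alarm constraint and do not aim at the exact optimum for each prefix. Our rounding of $P_X$ is in the spirit of the splitting method of Deville and Till\'e \cite{deville} and the $T$-hot representation of \cite{htn}, and our cutting procedure is a variant of McNaughton's wrap-around rule \cite{mcnaughton}. The main new difficulty is to cut at many resolutions while keeping the remainder of each cut usable at the next.

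Section~\ref{sec:system} describes the layered system, and Section~\ref{sec:main} states the main theorems and proves their converse parts. Section~\ref{sec:layout} represents schemes geometrically. Sections~\ref{sec:I} and~\ref{sec:II} contain the two constructions, Section~\ref{sec:discussion} compares them with earlier ones, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

Notation: We write $[a:b]$ for the integers from $a$ to $b$, and $(t)_+=\max(t,0)$. The token set $\cX$ is finite, and a token may stand for a whole text. We abbreviate $P_X(x)$ to $p_x$ and call it the mass of $x$. The message set is $[1:T]$, and no relation between $T$ and $|\cX|$ is assumed.

\section{System Description}\label{sec:system}

\subsection{Encoder and Layered Decoders}

The encoder model is that of \cite{he2025,htn}. As in those works, the scheme may be designed for the given $P_X$.

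\begin{definition}
A distortionless encoder consists of a key distribution $P_Z$ with finite support $\cZ$ and, for each message $m\in[1:T]$, a distribution $P_m$ on $\cX\times\cZ$ whose marginals are $P_X$ and $P_Z$.
\end{definition}

\begin{definition}
A layer is a pair $(\Pi_\ell,\alpha_\ell)$, where $\Pi_\ell$ is a partition of $[1:T]$ into $T_\ell$ cells of equal size and $\alpha_\ell\in(0,1]$. Its cap is $c_\ell=\alpha_\ell/T_\ell$. A decoder for the layer is a map $\gamma_\ell:\cX\times\cZ\to\Pi_\ell\cup\{\emptyset\}$ with
\begin{equation}\label{eq:fa}
\Pr\{\gamma_\ell(x,Z)\neq\emptyset\}\le\alpha_\ell\qquad\text{for all }x\in\cX .
\end{equation}
\end{definition}

The output $\emptyset$ declares the text unwatermarked. Unwatermarked text is independent of the key, so \eqref{eq:fa} is the worst-case false-alarm constraint. A layer with $T_\ell=1$ asks for detection only, and a layer with $T_\ell=T$ asks for the whole message. When $T=2^b$, the first $i$ bits define a partition with $2^i$ cells.

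A \emph{scheme} for $L$ layers is one encoder together with a decoder for each layer. Suppose each partition refines the preceding one. We then call the decoders \emph{consistent} if they all output $\emptyset$ on the same pairs $(x,\zeta)$, and $\gamma_L(x,\zeta)\subseteq\gamma_\ell(x,\zeta)$ for all $\ell$. Consistent decoders are truncations of the single decoder $\gamma_L$.

\subsection{Decoding Errors}

The error of layer $\ell$ and its benchmark are
\[
\beta_\ell=\max_{m\in[1:T]}P_m\{m\notin\gamma_\ell(X,Z)\},\qquad
\beta_\ell^*=1-\sum_{x\in\cX}\min(c_\ell,p_x).
\]
The benchmark is the optimal error of \cite{he2025,htn} for a system built for layer $\ell$ alone.

\begin{definition}
A distribution $P_X$ is successively refinable, or simply refinable, for a given system of layers if some scheme has $\beta_\ell=\beta_\ell^*$ for all $\ell$. The system is universally refinable if every distribution on every finite token set is refinable.
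\end{definition}

\section{Main Theorems}\label{sec:main}

Consider $L$ layers with distinct partitions, numbered so that $c_1\ge\dots\ge c_L$. Define
\[
\cR_\ell=\Big\{1-\sum_{i=1}^{\ell}n_ic_i:\ n_1,\dots,n_\ell\in\mathbb Z_{\ge0}\Big\},\qquad
r_\ell=\min\{r\in\cR_\ell:\ r>0\}.
\]
Thus $r_\ell$ is the smallest positive amount that can be left from one unit after paying out coins of values $c_1,\dots,c_\ell$. Note that $r_\ell\le c_\ell$.

\begin{theorem}\label{thm:main}
The system is universally refinable if and only if, for every $\ell\in[1:L-1]$,
\begin{equation}\label{eq:criterion}
\Pi_{\ell+1}\text{ refines }\Pi_\ell\qquad\text{and}\qquad \alpha_{\ell+1}\le T_\ell\, r_\ell .
\end{equation}
If \eqref{eq:criterion} holds and all the $\alpha_\ell$ are equal, the decoders can be chosen consistent.
\end{theorem}

For $L=1$ the condition is empty, and we recover the achievability theorem of \cite{htn}.

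\begin{corollary}\label{cor:bits}
Two or more distinct nested layers with a common level $\alpha$ are universally refinable if and only if $T_1/\alpha$ is an integer. In particular, let $T=2^b$ with $b\ge1$. If $1/\alpha$ is an integer, every $P_X$ admits a distortionless encoder and a single decoder with worst-case false-alarm probability at most $\alpha$ such that
\begin{equation}\label{eq:prefix}
P_m\{\text{the text is flagged and the first $i$ decoded bits are correct}\}=\sum_{x\in\cX}\min(\alpha2^{-i},p_x)
\end{equation}
for all $m$ and all $i\in[0:b]$. If $1/\alpha$ is not an integer, this fails for some $P_X$.
\end{corollary}

\begin{proof}
With a common level, the inequality in \eqref{eq:criterion} says that $r_\ell=c_\ell$. For $\ell=1$, this holds exactly when $1/c_1$ is an integer. In that case $1,c_1,\dots,c_\ell$ are all multiples of $c_\ell$, so it holds for every $\ell$. Now take the layers given by the prefixes of lengths $0,1,\dots,b$. Equality holds in \eqref{eq:prefix} for each $m$ because the right side also bounds the average over $m$, by \eqref{eq:s} below.
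\end{proof}

The second theorem treats each $P_X$ individually. Let $T\ge2$, let layer $1$ be detection and layer $2$ be full decoding, and give both the level $\alpha$. Call $(\Delta_1,\Delta_2)$ \emph{achievable} if some scheme has $\beta_\ell\le\beta_\ell^*+\Delta_\ell$ for $\ell=1,2$. Put
\begin{equation}\label{eq:params}
k=\lfloor1/\alpha\rfloor,\qquad \rho=1-k\alpha,\qquad c=\alpha/T,\qquad d=\rho/T .
\end{equation}
Number the tokens so that $p_1\ge p_2\ge\cdots$, adding tokens of mass zero if needed so that $|\cX|>k$, and define
\begin{equation}\label{eq:G}
G(P_X)=\sum_{x>k}\big(\min(p_x,c)-d\big)_+-\sum_{x\le k}(\alpha-p_x)_+ .
\end{equation}

\begin{theorem}\label{thm:region}
For every $P_X$ and $\alpha\in(0,1]$, the pair $(\Delta_1,\Delta_2)$ is achievable if and only if
\[
\Delta_1\ge0,\qquad\Delta_2\ge0,\qquad\Delta_1+\Delta_2\ge G(P_X).
\]
Consistent decoders achieve the whole region. Moreover, $G(P_X)\le\rho(1-\rho/\alpha)\le\alpha/4$.
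\end{theorem}

We prove the converse parts now. Given a scheme, let the \emph{share} of token $x$ be the random variable $W_x=\frac1T\sum_mP_m(x|Z)$. Then $\sum_xW_x=1$ and $\E W_x=p_x$. For a uniform message, the probability that $x$ is emitted and layer $\ell$ is decoded correctly is
\begin{equation}\label{eq:s}
s_\ell(x):=\E\Big[\frac1T\sum_{m\in\gamma_\ell(x,Z)}P_m(x|Z)\Big]
\le\E\Big[\min\Big(W_x,\frac1{T_\ell}\Big)\one\{\gamma_\ell(x,Z)\ne\emptyset\}\Big]
\le\min(p_x,c_\ell).
\end{equation}
The worst message has at least the average error, so
\begin{equation}\label{eq:loss}
\beta_\ell-\beta_\ell^*\ge\sum_{x}\big(\min(p_x,c_\ell)-s_\ell(x)\big),
\end{equation}
and every term on the right is nonnegative. This gives the bound of \cite{he2025}. We need its equality case.

\begin{lemma}\label{lem:equality}
Suppose $\beta_\ell=\beta_\ell^*$.
\begin{itemize}
\item[(a)] If $p_x\le c_\ell$ and $P_m(x,\zeta)>0$, then $m\in\gamma_\ell(x,\zeta)$.
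\item[(b)] If $p_x\ge c_\ell$ and $m\in\gamma_\ell(x,\zeta)$, then $P_m(x|\zeta)=1$.
\end{itemize}
In particular, if $p_x=c_\ell$, then $W_x\in\{0,1/T_\ell\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:loss}, $s_\ell(x)=\min(p_x,c_\ell)$ for all $x$. The equality $s_\ell(x)=p_x$ means that the sum defining $s_\ell(x)$ omits no positive term. In view of \eqref{eq:fa}, the equality $s_\ell(x)=c_\ell$ requires every term of that sum to be $1$.
\end{proof}

\begin{prop}[Converse for Theorem~\ref{thm:main}]\label{prop:conv1}
A universally refinable system satisfies \eqref{eq:criterion}.
\end{prop}

\begin{proof}
Take a distribution with a token $x$ of mass $c_{\ell+1}$, and a scheme that is optimal in all layers. Given $C\in\Pi_{\ell+1}$, choose $m\in C$ and $\zeta$ with $P_m(x,\zeta)>0$. By Lemma~\ref{lem:equality} for layer $\ell+1$, we have $\gamma_{\ell+1}(x,\zeta)=C$, and $P_{m'}(x|\zeta)=1$ for all $m'\in C$. Since $p_x\le c_\ell$, part (a) for layer $\ell$ gives $C\subseteq\gamma_\ell(x,\zeta)$. Hence the partitions are nested, and each $T_\ell$ is a proper divisor of $T_{\ell+1}$.

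Next write $r_\ell=1-\sum_{i\le\ell}n_ic_i$. Take $n_i$ tokens of mass $c_i$ for each $i\le\ell$, and one token $y$ of mass $r_\ell$. In a scheme that is optimal in all layers, every token other than $y$ has a share that is a multiple of $1/T_\ell$, by Lemma~\ref{lem:equality}. The shares sum to $1$, so the same is true of $W_y$. Therefore $\Pr\{W_y>0\}\le T_\ell r_\ell$, and \eqref{eq:s} gives
\[
\min(r_\ell,c_{\ell+1})=s_{\ell+1}(y)\le\frac{T_\ell r_\ell}{T_{\ell+1}}<r_\ell .
\]
The minimum must then be $c_{\ell+1}$, which yields $\alpha_{\ell+1}\le T_\ell r_\ell$.
\end{proof}

For Theorem~\ref{thm:region}, let $H^-=\sum_{x\le k}(\alpha-p_x)_+$, $H^+=\sum_{x\le k}(p_x-\alpha)_+$, and $J=\{x>k:p_x>d\}$. Since $\sum_{x>k}p_x=\rho+H^--H^+$, we can rewrite \eqref{eq:G} as
\begin{equation}\label{eq:G2}
G=\rho-H^+-\sum_{x>k}\big[\min(p_x,d)+(p_x-c)_+\big].
\end{equation}
In particular $G\le\rho-|J|d$, so that
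\begin{equation}\label{eq:J}
G>0\quad\Longrightarrow\quad|J|\le T-1 .
\end{equation}
Also $G\le|J|(c-d)$ by \eqref{eq:G}. Averaging the two upper bounds on $G$ with weights $1-d/c$ and $d/c$ gives $G\le\rho(1-\rho/\alpha)$, which is the last claim of the theorem.

\begin{prop}[Converse for Theorem~\ref{thm:region}]\label{prop:conv2}
Every achievable pair is nonnegative and has $\Delta_1+\Delta_2\ge G$.
\end{prop}

\begin{proof}
Nonnegativity follows from \eqref{eq:loss}, so assume $G>0$. Let $A$ be the event that $\gamma_1(x,Z)\neq\emptyset$ for some $x\le k$, and let $a=\Pr(A)\le k\alpha$. By \eqref{eq:s}, we have $s_1(x)\le\E[W_x\one_A]$ for $x\le k$, and $s_2(x)\le\E[W_x\one_A]+(1-a)/T$ for $x\in J$. Summing,
\[
\sum_{x\le k}s_1(x)+\sum_{x\in J}s_2(x)\le a+\frac{|J|}{T}(1-a)\le k\alpha+|J|d ,
\]
because the middle expression is increasing in $a$ by \eqref{eq:J}. Keeping only these terms in \eqref{eq:loss} gives
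\[
\Delta_1+\Delta_2\ge(k\alpha-H^-)+\sum_{x\in J}\min(p_x,c)-k\alpha-|J|d=G.\qedhere
\]
\end{proof}

\section{Scheme Representation via Layouts}\label{sec:layout}

In this section we assume that each partition refines the preceding one and that $\alpha_1\ge\dots\ge\alpha_L$. Both assumptions follow from \eqref{eq:criterion}, and both hold in the setting of Theorem~\ref{thm:region}. They imply $c_{\ell+1}\le c_\ell/2$.

Let $\Omega=[0,1)\times[1:T]$, with the uniform probability measure $\mu$, which we also call mass. The first coordinate will be part of the key. A \emph{region} is a finite union of sets $[a,a')\times\{m\}$, so a region of mass zero is empty. The \emph{section} of a region $E$ at $u$ is $E(u)=\{m:(u,m)\in E\}$.

\begin{definition}[Strip]
An $\ell$-strip is a region whose nonempty sections are cells of $\Pi_\ell$. Its base is the set of $u$ with a nonempty section, and its width is the length of its base. It is full if its width is $\alpha_\ell$, or equivalently, if its mass is $c_\ell$.
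\end{definition}

Enlarging every section of an $\ell$-strip to the cell of a coarser partition gives an \emph{ancestor} of the strip. Splitting every section divides the strip into $T_{\ell+1}/T_\ell$ disjoint $(\ell+1)$-strips, its \emph{children}, and repeated splitting gives its \emph{descendants}. These operations preserve the base.

\begin{definition}[Layout]
A layout of $P_X$ is a partition of $\Omega$ into regions $E_x$ with $\mu(E_x)=p_x$. A region $E$ is sandwiched if there is $j\in[0:L]$ such that
\begin{itemize}
\item if $j\ge1$, then $E$ is contained in a $j$-strip of mass at most $c_j$;
\item if $j<L$, then $E$ contains a full $(j+1)$-strip.
\end{itemize}
\end{definition}

The empty region and all full strips are sandwiched.

\begin{prop}\label{prop:layout}
If $P_X$ has a layout in which every region is sandwiched, then $P_X$ is refinable. If all the $\alpha_\ell$ are equal, the decoders can be chosen consistent.
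\end{prop}

\begin{proof}
Fix $x$, and let $j$, the outer strip $B$, and the inner strip $C$ be those of $E_x$. For $\ell\le j$, let $D_{x,\ell}$ be the ancestor of $B$ in layer $\ell$, which is $B$ itself when $\ell=j$. For $\ell>j$, let $D_{x,\ell}$ be a full $\ell$-strip inside $C$. Since the levels are nonincreasing, these strips exist and satisfy
\[
\mu(D_{x,\ell})\le c_\ell,\qquad\mu(E_x\cap D_{x,\ell})=\min(p_x,c_\ell).
\]
If the levels are equal, then $B$ and $C$ have the same base whenever both are defined. All the $D_{x,\ell}$ can then be taken to be ancestors of $D_{x,L}$.

Put $T_0=1$ and $T_{L+1}=T$. Identify the messages with the group $\prod_{\ell=1}^{L+1}\mathbb Z_{T_\ell/T_{\ell-1}}$ in such a way that a cell of $\Pi_\ell$ is obtained by fixing the first $\ell$ coordinates. Translations permute the cells of each partition. Let $Z=(U,V)$ be uniform on $\Omega$. For message $m$, emit the token $x$ with $(U,m+V)\in E_x$, and set $\gamma_\ell(x,Z)=D_{x,\ell}(U)-V$.

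Constraint \eqref{eq:fa} holds because $D_{x,\ell}$ has width at most $\alpha_\ell$. For each $m$, the point $(U,m+V)$ is uniform on $\Omega$. Hence $X\sim P_X$, and layer $\ell$ succeeds with probability $\sum_x\mu(E_x\cap D_{x,\ell})=1-\beta_\ell^*$. Finally, $U$ matters only through a finite partition of $[0,1)$, so the key set can be made finite.
\end{proof}

We next reduce the class of distributions to be considered. Set $c_0=1$ and $c_{L+1}=0$. For each $x$, choose $j(x)\in[0:L]$ with $c_{j(x)+1}\le p_x\le c_{j(x)}$, and let
\[
\cB(P_X)=\Big\{q\in\mathbb R^{\cX}:\ \sum_xq_x=1,\ \ c_{j(x)+1}\le q_x\le c_{j(x)}\text{ for all }x\Big\}.
\]
Call a distribution \emph{quantized} if all its tokens, with at most one exception, have masses in $\{0,c_1,\dots,c_L\}$.

\begin{prop}[Rounding]\label{prop:round}
Every vertex of $\cB(P_X)$ is quantized. If $P_X$ is a convex combination of refinable points of $\cB(P_X)$, then $P_X$ is refinable, with consistent decoders if these points have them.
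\end{prop}

\begin{proof}
If two coordinates lie strictly inside their intervals, mass can be moved between them in both directions, so the point is not a vertex. A coordinate equal to $c_0$ forces all others to be zero. This proves the first claim.

For the second, draw one of the points with its convex weight, append its index to the key, and use its scheme. The result is distortionless for $P_X$ and satisfies \eqref{eq:fa}. Each function $q\mapsto\min(c_\ell,q_x)$ is affine on $\cB(P_X)$, so the averaged success probability of layer $\ell$ is $1-\beta_\ell^*$.
\end{proof}

\section{Construction I: A Strip-Cutting Approach}\label{sec:I}

We now assume \eqref{eq:criterion} and prove the achievability part of Theorem~\ref{thm:main}. By Section~\ref{sec:layout}, it suffices to lay out a quantized distribution with sandwiched regions. Each token of mass $c_\ell$ will receive a full $\ell$-strip, and the exceptional token will receive what remains. The strips must be placed so that this last region is sandwiched too.

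\subsection{Cutting and Peeling}

Let $B_1,\dots,B_s$ be a list of disjoint regions. A region is an \emph{initial segment} of the list if, for some $i$, it contains $B_1\cup\dots\cup B_{i-1}$ and is contained in $B_1\cup\dots\cup B_i$. An initial segment is thus comparable with each of these partial unions, and their masses decide which contains the other.

\begin{lemma}[Cutting]\label{lem:cut}
Let $B_1,\dots,B_s$ be disjoint $\ell$-strips of width at least $\alpha_\ell$, and let $0\le t\le\sum_i\mu(B_i)$. Algorithm~\ref{alg:cut} outputs disjoint $\ell$-strips $D_1,\dots,D_{\lceil t/c_\ell\rceil}$ of total mass $t$, all full except possibly the last, such that every union $D_1\cup\dots\cup D_h$ is an initial segment.
\end{lemma}

\begin{algorithm}[h]
\caption{Strip cutting}\label{alg:cut}
\begin{algorithmic}[1]
\State $D\gets\emptyset$, $i\gets1$
\While{the total mass moved is less than $t$}
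\State Move sections of $B_i$ into $D$, from left to right, at points outside the base of $D$. Stop when $D$ is full, $B_i$ is used up, or the total mass moved is $t$.
\State If $D$ is full, output it and set $D\gets\emptyset$. If $B_i$ is used up, set $i\gets i+1$.
\EndWhile
\State Output $D$ if it is nonempty.
\end{algorithmic}
\end{algorithm}

\begin{proof}
At the start of each pass, either $D$ is empty or $B_i$ is untouched. In the first case, all remaining sections of $B_i$ may be moved. In the second case, if $D$ has width $w$, then the base of $B_i$ has length at least $\alpha_\ell-w$ outside the base of $D$, which is enough to fill $D$. So each pass reaches one of its stopping conditions. Each pass but the last outputs a full strip or uses up a strip, so there are finitely many passes. At all times $D$ is an $\ell$-strip, and the material moved so far is an initial segment.
\end{proof}

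\begin{definition}[Stock]
An $\ell$-stock is a finite family $\cS$ of disjoint nonempty $\ell$-strips of mass at most $c_\ell$, at most one of which is not full, whose total mass $\mu(\cS)$ lies in $\cR_\ell$. The empty family also counts as a stock. A container of $\cS$ is a member that is either full or the only member.
\end{definition}

An $\ell$-stock has $\lfloor\mu(\cS)/c_\ell\rfloor$ full members. Removing full members, or a container, leaves a stock. The next lemma is where the arithmetic condition enters.

\begin{lemma}\label{lem:descent}
Let $\ell<L$. Every member of an $\ell$-stock has width at least $\alpha_{\ell+1}$, and the union of the stock can be recut into an $(\ell+1)$-stock.
\end{lemma}

\begin{proof}
A member that is not full has mass $\mu(\cS)-nc_\ell\in\cR_\ell$, where $n$ is the number of full members. So its mass is at least $r_\ell$, and the same is true of a full member. Every width is therefore at least $T_\ell r_\ell\ge\alpha_{\ell+1}$. Apply Lemma~\ref{lem:cut} to the children of all members with $t=\mu(\cS)$, and note that $\cR_\ell\subseteq\cR_{\ell+1}$.
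\end{proof}

Suppose $n_\ell$ full $\ell$-strips are wanted. To \emph{peel layer $\ell$} from an $(\ell-1)$-stock of mass at least $n_\ell c_\ell$, we recut it into an $\ell$-stock and hand out $n_\ell$ full members. An $\ell$-stock remains. Layer $1$ is peeled from $\Omega$ in the same way, since $\Omega$ is a union of $1$-strips of width $1$ and $1\in\cR_1$.

\subsection{Placing the Exceptional Token}

In the next two propositions, $\cS$ is a $j$-stock with $j\in[1:L]$, $B$ is a container of $\cS$ with mass $\lambda$, and
\begin{equation}\label{eq:setting}
\mu(\cS)=p+\sum_{\ell>j}n_\ell c_\ell,\qquad0<p\le\lambda,\qquad n_\ell\in\mathbb Z_{\ge0}.
\end{equation}
A \emph{completion} is a partition of the union of $\cS$ into $n_\ell$ full $\ell$-strips for each $\ell>j$ and one region $E\subseteq B$, which necessarily has mass $p$.

\begin{prop}\label{prop:cover}
A completion exists. If $j<L$ and $2p\ge\lambda+c_{j+1}$, it can be chosen so that $E$ contains a full $(j+1)$-strip.
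\end{prop}

The idea is to use up everything outside $B$ before entering $B$, and then to cut only as far into $B$ as is needed. When $p$ is large, this leaves a full $(j+1)$-strip intact. When $p$ is smaller, we instead reserve full $(j+1)$-strips inside $B$ at the outset, and place the rest of $E$ by applying Proposition~\ref{prop:cover} one layer deeper. This gives the following.

\begin{prop}\label{prop:sandwich}
If $j<L$ and $p>c_{j+1}$, there is a completion in which $E$ contains a full $(j+1)$-strip.
\end{prop}

These propositions are proved in Appendices~\ref{app:cover} and~\ref{app:sandwich}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Proposition~\ref{prop:conv1}. For sufficiency, consider a quantized distribution. Apart from tokens of mass zero, it consists of one token $y$ of mass $p>0$ and $n_\ell$ further tokens of mass $c_\ell$ for each $\ell$. Choose $j\in[0:L]$ with $c_{j+1}<p\le c_j$.

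If $j=0$, peel layers $1,\dots,L$ from $\Omega$ with $n_1+1$ in place of $n_1$. There is enough mass because $p>c_1$. Give $y$ the extra $1$-strip and everything left over. Its region is sandwiched.

If $j\ge1$, peel layers $1,\dots,j$. The remaining $j$-stock has mass $p+\sum_{\ell>j}n_\ell c_\ell$. Let $B$ be a full member if there is one, and the only member otherwise. In both cases $\mu(B)\ge p$, so \eqref{eq:setting} holds. Apply Proposition~\ref{prop:sandwich} if $j<L$, and Proposition~\ref{prop:cover} if $j=L$. Give $y$ the region $E$, which is sandwiched.

All other tokens have full strips or empty regions. Propositions~\ref{prop:layout} and~\ref{prop:round} now give the theorem.
\end{proof}

\subsection{Example of Construction I}

Let $\alpha=1/2$ and $b=2$, with layers for $0$, $1$, and $2$ bits. The caps are $1/2$, $1/4$, and $1/8$. The distribution $P_X=(0.4,0.3,0.2,0.1)$ rounds as
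\[
P_X=0.4\cdot\tfrac18(4,2,1,1)+0.2\cdot\tfrac18(4,2,2,0)+0.4\cdot\tfrac18(2,3,2,1).
\]
Table~\ref{tab:example} combines sandwiched layouts of these three vertices. The key selects a row and a pad $V$. If the observed token appears in that row, the decoder returns the leftmost column containing it, minus $V$. Each token appears in rows of total probability at most $1/2$, as \eqref{eq:fa} requires. The success probabilities for $0$, $1$, and $2$ bits are $1$, $0.8$, and $0.475$, in agreement with \eqref{eq:prefix}.

\begin{table}[h]
\centering
\begin{tabular}{c||c|c|c|c}
Row probability & $m+V=00$ & $m+V=01$ & $m+V=10$ & $m+V=11$\\ \hline\hline
$0.3$ & 1 & 1 & 1 & 1\\ \hline
$0.2$ & 2 & 2 & 3 & 4\\ \hline
$0.1$ & 2 & 2 & 3 & 3\\ \hline
$0.2$ & 1 & 1 & 3 & 3\\ \hline
$0.2$ & 2 & 2 & 2 & 4
\end{tabular}
\caption{Tokens emitted by a scheme that is optimal for every prefix.}
\label{tab:example}
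\end{table}

\section{Construction II: A Share-Vector Approach}\label{sec:II}

We turn to the achievability part of Theorem~\ref{thm:region}, with the notation \eqref{eq:params}. Here it is enough to design the shares.

\subsection{Share Profiles}

\begin{definition}[Share Profile]
A share profile for $P_X$ consists of nonnegative random variables $W_x$ and events $A_x$, on a finite probability space, with $\sum_xW_x=1$, $\E W_x=p_x$, and $\Pr(A_x)\le\alpha$. The detected mass of $x$ is $\E[W_x\one_{A_x}]$, and its decoded mass is $\E[\min(W_x,1/T)\one_{A_x}]$.
\end{definition}

\begin{lemma}\label{lem:profile}
Every share profile yields a scheme with consistent decoders in which $1-\beta_1$ is the total detected mass and $1-\beta_2$ is the total decoded mass.
\end{lemma}

\begin{proof}
Condition on an outcome. The polytope $\{v:\sum_xv_x=T,\ \lfloor TW_x\rfloor\le v_x\le\lceil TW_x\rceil\}$ has integer vertices. Draw a vertex $v$ with mean $(TW_x)_x$. Since $\min(v_x,1)$ is affine on the polytope, its mean is $\min(TW_x,1)$.

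Deal the $T$ messages to the tokens in a uniformly random order, giving $v_x$ of them to $x$, and let the key record all these choices. Each message emits the token to which it was dealt. On observing $x$, the decoder returns the first message dealt to $x$ if $A_x$ occurs and $v_x\ge1$, and returns $\emptyset$ otherwise. Given $v$, a fixed message is dealt to $x$ with probability $v_x/T$, and is the first one dealt to $x$ with probability $\min(v_x,1)/T$. Taking expectations proves the claim.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $0\le q_x\le\alpha$ and $\sum_xq_x=k\alpha$. On an event $F$ of probability $k\alpha$, one can define shares $W_x\in\{0\}\cup[1/T,1]$ with sum $1$ such that
\[
\E[W_x\one_F]=q_x,\qquad\Pr(F\cap\{W_x>0\})=T\min(q_x,c).
\]
\end{lemma}

\begin{proof}
Both required quantities are affine in $q$ when each coordinate is confined to $[0,c]$ or to $[c,\alpha]$. By mixing, as in Proposition~\ref{prop:round}, we may assume that all coordinates but one lie in $\{0,c,\alpha\}$. The remaining coordinate is then a multiple of $c$, since the total is $kTc$. The tokens of positive mass can now be split into $k$ groups of mass $\alpha$: a token of mass $\alpha$ stands alone, and tokens of mass $c$ complete the group of the exceptional token and form the other groups. Split $F$ into $k$ events of probability $\alpha$. On the $i$-th event, give each token $x$ of the $i$-th group the share $q_x/\alpha$.
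\end{proof}

Lemma~\ref{lem:pack} uses key probability $k\alpha$ without any loss. The tradeoff comes from the remaining probability $\rho$. By \eqref{eq:G2}, a positive $G$ is the part of this remainder that is left after each token has contributed what it can for free. It must be filled by the $k$ largest tokens, which then lose detected mass, or by the others, which then lose decoded mass.

\begin{prop}\label{prop:Gpos}
If $G(P_X)\ge0$, every nonnegative pair with $\Delta_1+\Delta_2=G(P_X)$ is achievable with consistent decoders.
\end{prop}

\begin{prop}\label{prop:Gneg}
If $G(P_X)<0$, then $P_X$ is refinable with consistent decoders.
\end{prop}

The proofs are in Appendices~\ref{app:Gpos} and~\ref{app:Gneg}. Together with Proposition~\ref{prop:conv2} and the bound on $G$ in Section~\ref{sec:main}, they establish Theorem~\ref{thm:region}.

\subsection{Example of Construction II}

Let $\alpha=0.4$, $T=2$, and $P_X=(0.4,0.4,0.2)$. Separately, detection can succeed with probability $1$ and decoding with probability $0.6$. Here $k=2$, $\rho=0.2$, and $G=0.1$, so the bound $\alpha/4$ is attained.

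Write a key as the pair of tokens emitted by the two messages, up to a random swap. The keys $(1,1)$, $(2,2)$, $(3,3)$ with probabilities $0.4$, $0.4$, $0.2$ give the success probabilities $(1,0.5)$. The keys $(1,1)$, $(2,2)$, $(2,3)$ with probabilities $0.4$, $0.2$, $0.4$ give $(0.9,0.6)$, where token $2$ is accepted on only half of the last key in order to meet \eqref{eq:fa}. These are the two corners of the region.

\section{Discussion of the Constructions}\label{sec:discussion}

\subsection{Comparison with Single-Layer Constructions}

When the capped vector $\min(\alpha/T,P_X)$ is $T$-hot representable, both constructions of \cite{htn} assign all remaining mass to the all-zero key. Their detection probability then equals their decoding probability. The deterministic scheme of \cite{he2026} likewise sends the mass above the cap to a key on which the decoder is silent. This costs nothing under the criterion studied in those papers.

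The lost detection power cannot in general be restored by changing the decoder. If $P_X$ is uniform on $T$ tokens, the constructions of \cite{htn} have $W_x=1/T$ on every key. By \eqref{eq:s}, every detector for those encoders has $1-\beta_1\le\alpha$. For the parameters in the introduction, Construction~I recovers the first $i$ bits with probability $\min(1,2^{10-i})$.

More generally, \eqref{eq:s} and \eqref{eq:prefix} show that, for a uniform message, the number of correct leading bits under the scheme of Corollary~\ref{cor:bits} stochastically dominates that of every other scheme, where a missed watermark counts as $-1$. The same scheme therefore minimizes the expectation of every nonincreasing loss function of that number.

\subsection{The Role of the Arithmetic Condition}

With a common level, the obstruction is small. If $T_1/\alpha$ is not an integer, we can run Construction~I at the lower level $\alpha'=T_1/\lceil T_1/\alpha\rceil$. Every layer then keeps at least the fraction $\alpha'/\alpha>1/(1+\alpha/T_1)$ of its optimal success probability, however many layers there are.

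With unequal levels, it can be large. Take two nested layers with $\alpha_1<\alpha_2$ and $c_2\le c_1$, suppose $1/c_2$ is an integer, and let $P_X$ be uniform on $1/c_2$ tokens. Then $\beta_1^*=\beta_2^*=0$. However, $\beta_1=0$ forces $\Pr\{W_x>0\}\le\alpha_1$ by Lemma~\ref{lem:equality}(a), and then \eqref{eq:s} gives $\beta_2\ge1-\alpha_1/\alpha_2$.

Universal refinability is also not a pairwise property. For nested layers with $(T_1,T_2,T_3)=(1,2,4)$ and levels $(1/2,2/5,2/5)$, any two layers satisfy \eqref{eq:criterion}. The three together do not, since $r_2=1/10$ and $\alpha_3>T_2r_2$.

\subsection{Limitations}

As in \cite{he2025,htn}, the key distribution is designed for $P_X$, the key is used for one text, and the text is not edited. The theorems apply to whole sequences, but the constructions use the full list of sequence probabilities, and we do not give an efficient autoregressive implementation.

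Our criterion also charges the same for a wrong output as for silence. By Lemma~\ref{lem:equality}(a), when the scheme of Corollary~\ref{cor:bits} emits a text with $p_x\le\alpha2^{-i}$, its first $i$ bits are always decoded correctly. Later bits are guesses, and should be reported as such if they are used for attribution.

\section{Conclusion}\label{sec:conclusion}

We characterized the systems of decoders that one distortionless watermark can serve optimally for every token distribution. When $1/\alpha$ is an integer, as it is for $\alpha=0.05$, $0.01$, or $2^{-20}$, appending bits to a message costs nothing in detecting the watermark or in decoding the bits already present. For detection and full decoding we obtained the exact error region at every $\alpha$. The exact region for a given distribution and a general system of layers that violates \eqref{eq:criterion} remains open.

\appendix

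\section{Proof of Proposition \ref{prop:cover}}\label{app:cover}

If $j=L$, then $\mu(\cS)=p\le\lambda$, so $\cS=\{B\}$ and we take $E=B$. Assume $j<L$. By Lemma~\ref{lem:descent}, $B$ has width at least $\alpha_{j+1}$. Fix a child $B'$ of $B$. Since $B$ has at least two children, all of equal mass,
\begin{equation}\label{eq:child}
c_{j+1}\le\mu(B')\le\lambda/2 .
\end{equation}

\textbf{Existence of a completion.}
The family $\cS\setminus\{B\}$ is a $j$-stock of mass $\mu(\cS)-\lambda\le\sum_{\ell>j}n_\ell c_\ell$. Let $i$ be the least index in $[j+1:L]$ with
\[
\sum_{\ell=j+1}^{i}n_\ell c_\ell\ge\mu(\cS)-\lambda .
\]
By minimality, we can peel layers $j+1,\dots,i-1$ from $\cS\setminus\{B\}$. This leaves an $(i-1)$-stock $\cO$ with $\mu(\cO)\le n_ic_i$.

Form a list of $i$-strips as follows. First come the children of the members of $\cO$. Then come the descendants of $B$ in layer $i$, with those inside $B'$ last. All have width at least $\alpha_i$, by Lemma~\ref{lem:descent} and because $\alpha_{j+1}\ge\alpha_i$. The total mass of the list is
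\[
M=\mu(\cS)-\sum_{j<\ell<i}n_\ell c_\ell=p+\sum_{\ell\ge i}n_\ell c_\ell ,
\]
and the first expression shows that $M\in\cR_i$. Put $\tau=\lfloor p/c_i\rfloor c_i$, and apply Lemma~\ref{lem:cut} with $t=M-\tau$. Since $t\in\cR_i$, the output is an $i$-stock, and its mass is at least $\sum_{\ell\ge i}n_\ell c_\ell$.

The first $n_i$ strips of the output are full. They form an initial segment of mass $n_ic_i\ge\mu(\cO)$, so they cover all members of $\cO$. Hand them out, and peel layers $i+1,\dots,L$ from the rest of the output. Let $E$ be the part of the union of $\cS$ that has not been handed out. Everything outside $B$ has been handed out, so $E\subseteq B$, and we have a completion.

\textbf{The inner strip.}
Suppose $2p\ge\lambda+c_{j+1}$. Let $F$ be the part of the list that Algorithm~\ref{alg:cut} did not move. Then $F\subseteq E$ and $\mu(F)=\tau$. As the complement of an initial segment, $F$ either contains $B'$ or is contained in $B'$. If $F\supseteq B'$, we are done by \eqref{eq:child}. This is always the case when $i\ge j+2$, because then
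\[
\tau>p-c_i\ge p-c_{j+1}/2\ge\lambda/2\ge\mu(B').
\]
It remains to consider $i=j+1$ and $F\subseteq B'$. Here $F$ is obtained from $B'$ by deleting a union of $(j+1)$-strips, so $F$ is itself a $(j+1)$-strip. By \eqref{eq:child} and the hypothesis, $p\ge c_{j+1}$, and hence $\tau\ge c_{j+1}$. Thus $F$ contains a full $(j+1)$-strip. \qed

\section{Proof of Proposition \ref{prop:sandwich}}\label{app:sandwich}

By Proposition~\ref{prop:cover}, we may assume $2p<\lambda+c_{j+1}$. Put $h=\lceil p/c_{j+1}\rceil\ge2$ and $g=\lfloor\lambda/c_{j+1}\rfloor$. By \eqref{eq:child}, $g\ge2$. Therefore
\[
\frac p{c_{j+1}}<\frac12\Big(\frac{\lambda}{c_{j+1}}+1\Big)<\frac{g+2}{2}\le g ,
\]
which gives $hc_{j+1}\le\lambda$.

List the children of $B$ first and the children of the other members of $\cS$ after them. Lemma~\ref{lem:cut} with $t=\mu(\cS)$ produces a $(j+1)$-stock $D_1,D_2,\dots$. The strips $D_1,\dots,D_h$ are full, and they lie in $B$ because $hc_{j+1}\le\lambda$. Define
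\[
p'=p-(h-1)c_{j+1}\in(0,c_{j+1}],\qquad
t'=\mu(\cS)-(h-1+n_{j+1})c_{j+1}=p'+\sum_{\ell>j+1}n_\ell c_\ell .
\]

\begin{itemize}
\item Case 1: $t'\ge c_{j+1}$. The stock has at least $h+n_{j+1}$ full members, and we leave it unchanged.
\item Case 2: $t'<c_{j+1}$. The stock has exactly $h-1+n_{j+1}$ full members and one member $D'$ of mass $t'$. Move sections of $D_h$ into $D'$, at points outside the base of $D'$, until $D'$ is full. This is possible because $D_h$ has width $\alpha_{j+1}$. Afterwards $D_h$ has mass $t'$ and all other members are full.
\end{itemize}

In both cases there are at least $n_{j+1}$ full members besides $D_1,\dots,D_h$. Hand out $n_{j+1}$ of them, and set aside $D_1,\dots,D_{h-1}$. What remains is a $(j+1)$-stock of mass $t'$. Its member $D_h\subseteq B$ is full in Case~1 and is the only member in Case~2, so it is a container of mass at least $p'$.

The first part of Proposition~\ref{prop:cover}, applied in layer $j+1$, gives a completion of this stock with a region $E'\subseteq D_h$ of mass $p'$. Then $E=D_1\cup\dots\cup D_{h-1}\cup E'$ lies in $B$, has mass $p$, and contains the full $(j+1)$-strip $D_1$. \qed

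\section{Proof of Proposition \ref{prop:Gpos}}\label{app:Gpos}

For $x>k$ put $\sigma_x=(\min(p_x,c)-d)_+$, so that $\sum_{x>k}\sigma_x=G+H^-$. Choose nonnegative numbers $\delta_x$ with
\begin{align*}
\delta_x&\le\min(p_x,\alpha)-\min(p_x,c)\quad(x\le k), & \sum_{x\le k}\delta_x&=\Delta_1,\\
\delta_x&\le\sigma_x\quad(x>k), & \sum_{x>k}\delta_x&=\Delta_2 .
\end{align*}
The second choice is possible because $\sum_{x>k}\sigma_x\ge G$. The first is trivial if $G=0$. If $G>0$, then by \eqref{eq:J} the upper limits in the first line sum to at least
\[
k\alpha-H^--kc=k(T-1)c-H^-\ge|J|c-H^-\ge G .
\]
Let $q_x=\min(p_x,\alpha)-\delta_x$ for $x\le k$, and $q_x=\sigma_x-\delta_x$ for $x>k$. Then $0\le q_x\le\min(p_x,\alpha)$ and
\[
\sum_xq_x=(k\alpha-H^-)+(G+H^-)-(\Delta_1+\Delta_2)=k\alpha .
\]
Define the shares on an event $F$ of probability $k\alpha$ by Lemma~\ref{lem:pack}. On the complement $F^{\mathrm c}$, which has probability $\rho$, set $W_x=(p_x-q_x)/\rho$. If $\rho=0$, then $q_x=p_x$ for all $x$ and this step is omitted. The shares sum to $1$ and have means $p_x$.

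\textbf{Tokens $x\le k$.}
Let $A_x=F\cap\{W_x>0\}$, which has probability at most $\alpha$. The detected mass is $q_x=\min(p_x,\alpha)-\delta_x$. The decoded mass is $\min(q_x,c)$. This equals $\min(p_x,c)$, since $\min(p_x,c)\le q_x\le p_x$.

\textbf{Tokens $x>k$.}
Let $A_x=F^{\mathrm c}\cup\{W_x>0\}$. Since $q_x\le c-d$, its probability is $\rho+Tq_x\le\alpha$. The detected mass is $p_x$, which equals $\min(p_x,\alpha)$ because $p_x\le1/(k+1)<\alpha$. We also have $\min(p_x,d)\le p_x-q_x\le p_x$. The decoded mass is therefore
\[
q_x+\min(p_x-q_x,d)=q_x+\min(p_x,d)=\min(p_x,c)-\delta_x .
\]

The total detected mass is $1-\beta_1^*-\Delta_1$, and the total decoded mass is $1-\beta_2^*-\Delta_2$. Lemma~\ref{lem:profile} completes the proof. \qed

\section{Proof of Proposition \ref{prop:Gneg}}\label{app:Gneg}

\textbf{Reduction to quantized distributions.}
The function $G$ is continuous, since the sorted coordinates of a vector depend continuously on it. Take a point of $\cB(P_X)$ with $G<0$ that is not a vertex, and a line through it in the affine hull of the smallest face containing it. Move along this line in each direction until $G$ reaches $0$ or the boundary of the face is met. The point lies between the two stopping points.

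By induction on the dimension of the face, $P_X$ is a convex combination of points of $\cB(P_X)$ with $G=0$ and vertices with $G<0$. The former are refinable with consistent decoders by Proposition~\ref{prop:Gpos}. By Proposition~\ref{prop:round}, we may therefore assume that $P_X$ is quantized and $G<0$.

\textbf{The large tokens.}
By \eqref{eq:G}, $G<0$ implies $H^->0$. Hence the number $n$ of tokens with mass at least $\alpha$ is at most $k-1$. Give these tokens disjoint events $A_x$ of probability $\alpha$, with $W_x=1$ on $A_x$. Each then has detected mass $\alpha$ and decoded mass $c$. The remaining event $F$ has probability
\[
f=1-n\alpha=(k-n)\alpha+\rho\ge\alpha .
\]

\textbf{Case 1: no token has mass in $(c,\alpha)$.}
For each token with $p_x\le c$, put $\pi_x=Tp_x/f$. Then $\pi_x\le1$ and $\sum_x\pi_x\le T$. The polytope $\{\pi:0\le\pi_x\le1,\ \sum_x\pi_x\le T\}$ has binary vertices. So, conditionally on $F$, we can select a random set of at most $T$ of these tokens with inclusion probabilities $\pi_x$.

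Give each selected token the share $1/T$, and let $A_x$ be the event that $x$ is selected. Then $\Pr(A_x)=Tp_x\le\alpha$, and the detected and decoded masses of $x$ both equal $p_x$. The unused share on $F$ has expectation $\sum_x(p_x-\alpha)_+$. If this is positive, give the unused share to the unique token whose mass exceeds $\alpha$.

\textbf{Case 2: one token $y$ has mass $p\in(c,\alpha)$.}
All other tokens have masses in $\{0,c,\alpha\}$. Let $n'$ be the number with mass $c$, so that $f=p+n'c$. We claim that $n'>T$. Otherwise $f<2\alpha$, which forces $n=k-1$. The $k$ largest tokens are then $y$ and the tokens of mass $\alpha$, and \eqref{eq:G2} gives $G=\rho-n'd\ge0$, a contradiction.

Choose an event $A_y\subseteq F$ of probability $\alpha$. On $A_y$, let $K$ be a random integer in $[1:T]$ with conditional mean $p/c\in(1,T)$. On $F\setminus A_y$, let $K=0$. On $F$, give $y$ the share $K/T$, and give the share $1/T$ to each of $T-K$ tokens selected uniformly from the $n'$ tokens of mass $c$.

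Token $y$ has mean share $p$, detected mass $p$, and decoded mass $c$. By symmetry, each token $x$ of mass $c$ has mean share $(f-p)/n'=c$, so it is selected with probability $\alpha$. Taking $A_x$ to be the event that $x$ is selected makes its detected and decoded masses equal to $c$.

In both cases, every token has detected mass $\min(p_x,\alpha)$ and decoded mass $\min(p_x,c)$. Lemma~\ref{lem:profile} completes the proof. \qed

\end{document}
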